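\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\Ot}{\widetilde O}
\newcommand{\tp}{^{\top}}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\dv}{div}

\title{The correction equation and the $p$-th eigenpair of a planar\\ Stieltjes matrix in $\Ot(n+p^3)$ operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider symmetric matrices of order $n$ with nonpositive off-diagonal entries and a planar graph. We prove that a nonsingular system of this kind with at most $p$ negative eigenvalues can be solved in $\Ot(n+p^3)$ operations. The same bound holds for the undeflated Newton correction equation near a simple $p$-th eigenvalue. It also holds, with no assumption on eigenvalue gaps, for computing the $p$-th eigenvalue together with a vector of small residual. The algorithms are randomized, operations are counted in exact arithmetic, and $\Ot$ hides powers of the logarithms of $n$, of the accuracy and, for linear systems, of the condition number. Two structural theorems are behind the bound. First, deleting $O(p\log n)$ rows and columns makes such a matrix positive semidefinite, and this order is sharp for $p\le\sqrt n$. Second, in the positive definite case the Schur complements of nested dissection split into few blocks of logarithmic numerical rank.
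\end{abstract}

\section{Introduction}

Let $A$ be a large sparse symmetric positive definite (SPD) matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Newton's method on the unit sphere and the Jacobi--Davidson method \cite{SV} improve a unit vector $u$ by solving the \emph{correction equation}
\begin{equation}\label{corr}
(I-QQ\tp)(A-\theta I)(I-QQ\tp)\,s=-(Au-\theta u),\qquad \theta=u\tp Au,\quad Q\tp s=0 .
\end{equation}
The columns of $Q$ are $u$ and, if deflation is used, the eigenvectors already found.

A preconditioner built for $A$ does not account for the shift. Near the $p$-th eigenvector, even $A^{-1}$ can leave a condition number of order $\lambda_{p+1}/(\lambda_{p+1}-\lambda_p)$. Bergamaschi and Mart\'{\i}nez \cite{BM} single out the preconditioning of $A-\theta I$ as an open problem. They correct a preconditioner for $A$ by BFGS updates, bound its deterioration, and observe that in practice it improves. In the worst case, however, no update of $A^{-1}$ of small rank removes the dependence on the gap. Already for a weighted star, half of the eigenvalues can cluster at $\lambda_2$ while the others stay away from it.

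We solve the problem for \emph{planar Stieltjes matrices}, that is, SPD matrices with nonpositive off-diagonal entries and a planar graph. Examples are five-point discretizations of diffusion operators with arbitrary positive coefficients and, after a shift, the Laplacians of all weighted planar graphs. The preconditioner is again a low-rank update, but of a different initial matrix: we keep the shift and \emph{ground} a few vertices. We prove three things.
\begin{enumerate}
\item If $p$ eigenvalues lie below $\theta$, then deleting $O(p\log n)$ rows and columns makes $A-\theta I$ positive semidefinite (Theorem~\ref{ground}). Cauchy interlacing says that at least $p$ deletions are needed, so this is a converse up to one logarithm.
\item The Schur complement on a bounded number of faces splits into few blocks of logarithmic numerical rank (Theorem~\ref{rank}). Hence any $k\times k$ principal submatrix of $A^{-1}$ can be computed to high accuracy in $\Ot(n+k^3)$ operations (Theorem~\ref{green}).
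\item Equation (\ref{corr}) with $Q=u$, near a simple $p$-th eigenvalue, can be solved in $\Ot(n+p^3)$ operations, and so can a nonsingular shifted system with $p$ negative eigenvalues (Theorem~\ref{main}). The gap enters only through its logarithm. At the same cost, and for any gaps, one obtains $\lambda_p$ and a vector of small residual (Theorem~\ref{eig}).
\end{enumerate}
The algorithms are randomized and we count exact arithmetic operations. The cost is nearly linear for $p\le n^{1/3}$. A method that deflates the earlier eigenvectors needs $np$ operations merely to write them down.

Section 2 defines the preconditioner and Section 3 proves the two structural theorems. Section 4 turns them into algorithms. Section 5 compares the results with earlier work, and Section 6 concludes.

\section{Low-rank update of a grounded preconditioner}

A \emph{Z-matrix} is here a real symmetric matrix with nonpositive off-diagonal entries. It is \emph{planar} if its graph, on the vertex set $V=\{1,\dots,n\}$, $n\ge2$, is planar. A Stieltjes matrix is an SPD Z-matrix, and its inverse is entrywise nonnegative. We write $M[I,I']$ for a submatrix and $M[I]$ for $M[I,I]$.

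Let $H$ be a Z-matrix with $\|H\|\le1$, for instance a multiple of $A-\theta I$. Let $Q$ have $m\ge0$ orthonormal columns. We denote by $J$ the compression of $H$ to the orthogonal complement of $Q$, by $\nu$ its number of negative eigenvalues, and by $J^+$ its inverse extended by zero. For $m=0$ we have $J=H$.

Given $Z\subseteq V$ and $t>0$, let $E$ consist of the coordinate vectors $e_v$, $v\in Z$, and put
\begin{equation}\label{defK}
S=H+tEE\tp,\qquad W=[E\ \ Q],\qquad K=W\tp S^{-1}W-\diag(t^{-1}I,\,0).
\end{equation}
Our initial preconditioner is $S^{-1}$, and $K$ is a capacitance matrix in the sense of \cite{BDGG}.

\begin{lemma}\label{update}
Let $0<\gamma\le1$, $\|J^{-1}\|\le1/\gamma$, $H[V\setminus Z]\succeq\frac\gamma2I$ and $t=6/\gamma$. Then $S\succeq\frac\gamma4I$. The matrix $K$ is nonsingular with $\|K^{-1}\|\le(2/\gamma)^{O(1)}$, it has exactly $\nu+m$ positive eigenvalues, and
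\begin{equation}\label{prec}
J^+=S^{-1}-S^{-1}WK^{-1}W\tp S^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $a$ and $b$ be the norms of the parts of $x$ outside and inside $Z$. Then $x\tp Sx\ge\frac\gamma2a^2-2ab+(t-1)b^2\ge\frac\gamma4(a^2+b^2)$. Consider
\[
\mathcal B=\begin{pmatrix}S&E&Q\\E\tp&t^{-1}I&0\\Q\tp&0&0\end{pmatrix},\qquad
\mathcal B_0=\begin{pmatrix}H&Q\\Q\tp&0\end{pmatrix}.
\]
The saddle point matrix $\mathcal B_0$ has $\nu+m$ negative eigenvalues. Its inverse has norm $O(1/\gamma)$ and leading block $J^+$. Eliminating the middle block of $\mathcal B$ gives $\mathcal B_0$. So $\mathcal B$ also has $\nu+m$ negative eigenvalues, and its inverse has norm $(2/\gamma)^{O(1)}$ and leading block $J^+$. Eliminating $S$ instead gives the Schur complement $-K$, from which all claims follow.
\end{proof}

To use (\ref{prec}) we need a small set $Z$. We must also find $Z$ and form $K$ without solving $|Z|$ systems of order $n$.

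\section{Theoretical analysis of the preconditioner}

\subsection{The number of grounded vertices}

\textbf{Notation.} A \emph{network} is a connected planar graph on a set $V$ of at most $n$ vertices, with conductances $c_e>0$ and masses $\rho_v\ge0$, not all zero. Put
\[
\En(f)=\sum_{uv}c_{uv}(f_u-f_v)^2,\qquad \|f\|_\rho^2=\sum_v\rho_vf_v^2,\qquad
\capa(v)=\min_{f_v=1}\big(\En(f)+\|f\|_\rho^2\big).
\]
Let $\mu=\rho/\rho(V)$. A \emph{flow} $\vartheta$ is a real function on the edges, each with a fixed orientation, and $\dv\vartheta$ is its net outflow at the vertices. For any function on the edges let $\|\vartheta\|_*^2=\sum_e\vartheta_e^2/c_e$. The edges leaving $U$ form $\cut U$. The distance from $t$ to $\mathbb Z$ is $\langle t\rangle$. Constants $C_0,C_1,\dots$ and those in $O(\cdot)$ are absolute.

We use the padded partitions of Klein, Plotkin and Rao \cite{KPR,FT}. There is an absolute $\beta>0$ with the following property. Let $d$ be the path pseudometric of a connected planar graph with nonnegative edge lengths, and let $\delta>0$. Then there is a random partition $\mathcal P$ of the vertices into sets of diameter at most $\delta$, such that each vertex, with probability at least $1/2$, is at distance at least $\beta\delta$ from the complement of its set. For $B\in\mathcal P$ put
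\begin{equation}\label{tent}
\varphi_B(x)=\min\{1,\ d(x,B^c)/(\beta\delta)\}.
\end{equation}
This function vanishes outside $B$ and has Lipschitz constant $1/(\beta\delta)$.

The first lemma rounds the measure $\mu$ to integer charges. It takes the phase of a random complex field, a device related to the averaged projections of Hardt and Lin \cite{HL}.

\begin{lemma}\label{round}
Let $\ell_e\ge0$ satisfy $\ell(\cut U)\ge\langle\mu(U)\rangle$ for all $U\subseteq V$. Then there is a flow $\vartheta$ such that $\dv\vartheta+\mu$ is integer valued and $\|\vartheta\|_*^2\le C_0\log n\,\|\ell\|_*^2$.
\end{lemma}

\begin{proof}
Draw the graph on the sphere. It has at most $2n$ faces. Let $e^-$ and $e^+$ be the faces to the left and right of $e$. Give the dual edge of $e$ the length $\ell_e$, and let $d$ be the resulting distance between faces. Fix a vertex $v_0$ and a flow $\alpha$ with $\dv\alpha=e_{v_0}-\mu$. For a dual walk $\Gamma$, let $\ell(\Gamma)$ be its length and $\alpha(\Gamma)=\sum_ez_e\alpha_e$, where $z_e$ is its net number of steps from $e^-$ to $e^+$ across $e$.

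Suppose $\Gamma$ is closed. It crosses every cycle of the graph a net zero times, so $z_{uv}=k_u-k_v$ for some integer function $k\ge0$ on $V$. Thus $\alpha(\Gamma)=\sum_vk_v\dv\alpha(v)\equiv-\sum_{j\ge1}\mu\{k\ge j\}$ modulo $1$, and
\begin{equation}\label{holo}
\langle\alpha(\Gamma)\rangle\le\sum_{j\ge1}\ell(\cut\{k\ge j\})=\sum_e\ell_e|z_e|\le\ell(\Gamma).
\end{equation}

For faces $o,x$ define
\[
\phi_o(x,t)=\inf_{\Gamma:\,o\to x}\big(\ell(\Gamma)+\langle t-\alpha(\Gamma)\rangle\big),\qquad
s_o(x)=\int_0^1\phi_o(x,t)\exp(2\pi it)\,dt .
\]
By (\ref{holo}), $\phi_o(o,t)=\langle t\rangle$, so $s_o(o)=-1/\pi^2$. Extending walks by one step gives $|\phi_o(e^+,t+\alpha_e)-\phi_o(e^-,t)|\le\ell_e$. With the notation
\[
D_es=\exp(-2\pi i\alpha_e)\,s(e^+)-s(e^-),
\]
this yields $|D_es_o|\le\ell_e$. In particular $1/20\le|s_o(x)|\le1$ when $d(o,x)\le1/20$.

Take a padded partition $\mathcal P$ of the faces with $\delta=1/20$. Choose a face $o_B$ in each $B$ and put $s_{\mathcal P}=\sum_B\varphi_Bs_{o_B}$. At most two terms contribute to $D_es_{\mathcal P}$, so $|D_es_{\mathcal P}|\le2(1+20/\beta)\ell_e$. Now let
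\[
s=\sum_{\mathcal P}\sqrt{\Pr(\mathcal P)}\;\zeta_{\mathcal P}\,s_{\mathcal P},
\]
with independent standard complex Gaussians $\zeta_{\mathcal P}$. Then $\mathbb E|s(x)|^2\ge1/800$ and $\mathbb E|D_es|^2=O(\ell_e^2)$. Using the principal argument, define
\[
\vartheta_e=-\frac1{2\pi}\arg\Big(1+\frac{D_es}{s(e^-)}\Big)\equiv\alpha_e-\frac{\arg s(e^+)-\arg s(e^-)}{2\pi}\pmod1 .
\]
The differences of a function on faces sum to zero around each vertex. Hence $\dv\vartheta+\mu$ is integer valued.

Each $X_x=|s(x)|^2/\mathbb E|s(x)|^2$ is exponential with mean one. So the event $\Omega$ that all $X_x\ge1/(4n)$ has probability at least $1/2$. Gaussian regression gives $\mathbb E\big(|D_es|^2\mid s(e^-)\big)\le(1+X_{e^-})\,\mathbb E|D_es|^2$. Since $|\arg(1+z)|\le\pi|z|$,
\[
\mathbb E(\vartheta_e^21_\Omega)\le O(\ell_e^2)\int_{1/(4n)}^\infty\frac{1+X}{X}\exp(-X)\,dX=O(\ell_e^2\log n).
\]
Divide by $c_e$ and sum. Some outcome in $\Omega$ satisfies the claimed bound.
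\end{proof}

Integer charges of small energy force one vertex to have large capacity.

\begin{lemma}\label{hub}
If $\dv\vartheta+\mu$ is integer valued, some vertex $v$ has $\capa(v)\big(\|\vartheta\|_*^2+1/\rho(V)\big)\ge1$.
\end{lemma}

\begin{proof}
Let $w=\dv\vartheta+\mu$ and $g(U)=\sum_{e\in\cut U}|\vartheta_e|+\mu(U)$. Then $|w(U)|\le g(U)$ and $w(V)=1$. We claim that some $v$ lies in no set with $g(U)<1$. Otherwise take a cover of $V$ by such sets with least total cardinality. The standard uncrossing inequality $g(U\setminus U')+g(U'\setminus U)\le g(U)+g(U')$ shows that one of any two intersecting members could be shrunk. So the cover is a partition. Each member has $w(U)=0$, which contradicts $w(V)=1$.

The minimizer $f$ defining $\capa(v)$ takes values in $[0,1]$. Therefore
\[
1\le\int_0^1g(\{f>t\})\,dt=\sum_{uu'}|\vartheta_{uu'}||f_u-f_{u'}|+\sum_u\mu_uf_u ,
\]
and the Cauchy--Schwarz inequality completes the proof.
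\end{proof}

Small capacities therefore give cheap separators. Call an edge set \emph{$a$-separating} if its removal leaves components of mass at most $2a$.

\begin{lemma}\label{sep}
Suppose $\capa(v)\le1$ for all $v$. For every $\ell\ge0$ and $a\ge1$ there is an $a$-separating set $F$ with $\ell(F)\le\kappa\|\ell\|_*\sqrt{\rho(V)/a}$, where $\kappa=2.5\sqrt{2C_0\log n}$.
\end{lemma}

\begin{proof}
Let $L(U)=\sum_{e\subseteq U}\ell_e^2/c_e$. We first show that any $U$ with $\rho(U)>2$ splits into nonempty sets $U_1,U_2$ with $\rho(U_1)\le\rho(U_2)$ and
\begin{equation}\label{sparse}
\ell(U_1,U_2)\le0.4\,\kappa\sqrt{L(U)}\;\rho(U_1)/\rho(U).
\end{equation}
This is clear if $U$ induces a disconnected graph. Otherwise $U$ induces a network, whose capacities are still at most $1$. Let $\phi$ be the least value of $\ell(U_1,U_2)\rho(U)/\rho(U_1)$ over splits with $0<\rho(U_1)\le\rho(U_2)$. Such splits exist because $\rho_v\le\capa(v)\le1$. If $\phi>0$, Lemmas \ref{round} and \ref{hub} applied to $\ell/\phi$ give $1\le C_0\log n\,L(U)/\phi^2+1/2$. This proves (\ref{sparse}).

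Let $h(x)=\max(x-\sqrt x,0)$ and $x=\rho(U)/a$. We show by induction on $|U|$ that the graph induced by $U$ has an $a$-separating set with $\ell(F)\le\kappa\sqrt{L(U)h(x)}$. For $x\le2$ take $F=\emptyset$. For $x>2$ use (\ref{sparse}) and write $x_i=\rho(U_i)/a$. Since $x_1\le x/2\le x_2$,
\[
h(x)-h(x_1)-h(x_2)=\min(x_1,\sqrt{x_1})-\frac{x_1}{\sqrt x+\sqrt{x_2}}
\ge\Big(\sqrt2-\frac1{1+1/\sqrt2}\Big)\frac{x_1}{\sqrt x}\ge\frac{0.8\,x_1}{\sqrt x}.
\]
Hence $\sqrt{h(x_1)+h(x_2)}+0.4x_1/x\le\sqrt{h(x)}$. By Cauchy--Schwarz, the sets obtained for $U_1$ and $U_2$ cost at most $\kappa\sqrt{L(U)(h(x_1)+h(x_2))}$ together. Adding (\ref{sparse}) closes the induction.
\end{proof}

The next lemma is an eigenvalue bound in which capacity replaces the maximum degree. Its passage from a metric to test functions follows \cite{BLR,KLPT}.

\begin{lemma}\label{weyl}
Suppose $\capa(v)\le1$ for all $v$, and the form $\En(f)-\|f\|_\rho^2$ has $p$ negative eigenvalues. Then $\rho(V)\le C_1p\log n$.
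\end{lemma}

\begin{proof}
Take $a=\max(1,64\kappa^2/\beta^2)=O(\log n)$. Choose a random $a$-separating set $\mathbf F$ whose marginals $\pi_e=\Pr(e\in\mathbf F)$ minimize $L=\sum_ec_e\pi_e^2$. Put $\ell_e=c_e\pi_e$, so that $\|\ell\|_*^2=L$. Optimality gives $L\le\ell(F)$ for every $a$-separating $F$. By Lemma \ref{sep}, $L\le\kappa^2\rho(V)/a\le\beta^2\rho(V)/64$.

Let $d$ be the path distance with edge lengths $\pi_e$. Then $\mathbf F$ separates $u$ from $v$ with probability at most $d(u,v)$. If $B$ has diameter at most $1/2$, the component of a fixed vertex of $B$ has expected mass at least $\rho(B)/2$. Hence $\rho(B)\le4a$.

Some padded partition with $\delta=1/2$ has $\sum_B\|\varphi_B\|_\rho^2\ge\rho(V)/2$. An edge meets at most two of its sets, so $\sum_B\En(\varphi_B)\le8L/\beta^2\le\rho(V)/8$. The sets with $2\En(\varphi_B)<\|\varphi_B\|_\rho^2$ thus contribute at least $\rho(V)/4$ to the first sum, and there are at least $\rho(V)/(16a)$ of them. Any nonzero combination $f=\sum y_B\varphi_B$ of their functions satisfies $\En(f)\le2\sum y_B^2\En(\varphi_B)<\|f\|_\rho^2$. Therefore $p\ge\rho(V)/(16a)$.
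\end{proof}

We can now bound the size of $Z$. The second half of the proof is a barrier argument in the manner of \cite{BSS}.

\begin{theorem}\label{ground}
Let $H$ be a planar Z-matrix of order $n$ with $p$ negative eigenvalues. There is a set $Z$ with $|Z|\le C_2\,p\log n$ such that $H[V\setminus Z]\succeq0$.
\end{theorem}

\begin{proof}
Treating components separately, we may assume that the graph is connected, has at least two vertices, and that $p\ge1$. Fix $\varepsilon>0$. Among diagonal matrices $D\succeq0$ with $H+D\succeq0$, minimize $\log\det(H+2D+\varepsilon I)$. A minimizer exists because $H+2D+\varepsilon I\succeq D+\varepsilon I$. We have $D\ne0$, and $H+D$ is singular, since otherwise $D$ could be scaled down. By the Perron--Frobenius theorem its zero eigenvalue is simple, with a positive eigenvector $\psi$.

Let $G=(H+2D+\varepsilon I)^{-1}$. The objective has gradient $(2G_{vv})_v$, and the gradient of the constraint $\lambda_{\min}(H+D)\ge0$ is proportional to $(\psi_v^2)_v$. The direction $I$ increases all constraints strictly, so the Karush--Kuhn--Tucker conditions hold. After scaling $\psi$ they read
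\[
\psi_v^2\le G_{vv}\ \text{ for all }v,\qquad \psi_v^2=G_{vv}\ \text{ if }D_{vv}>0 .
\]
Define a network by $c_{uv}=-H_{uv}\psi_u\psi_v$ and $\rho_v=D_{vv}\psi_v^2$. For $x_v=\psi_vf_v$ we have $x\tp(H+D)x=\En(f)$ and $x\tp Dx=\|f\|_\rho^2$. Thus $\En-\|\cdot\|_\rho^2$ is congruent to $H$, and
\[
\capa(v)\le\min_{x_v=\psi_v}x\tp G^{-1}x=\psi_v^2/G_{vv}\le1 .
\]
Lemma \ref{weyl} gives $\tr(DG)=\rho(V)\le\tau:=\lceil C_1p\log n\rceil$.

Starting from $U=V$ and $t=2$, we lower $t$ in steps of $\delta=1/(2\tau)$ and delete at most one index from $U$ per step. We maintain
\[
X=(H+tD+\varepsilon I)[U]\succ0,\qquad \tr Y\le\tau,\quad\text{where }Y=D[U]^{1/2}X^{-1}D[U]^{1/2}.
\]
Since $\|Y\|\le\tau$, lowering $t$ keeps $X$ positive definite and replaces $Y$ by $Y'=Y(I-\delta Y)^{-1}$. We have $\tr Y'\le2\tau$ and $\tr Y'-\tr Y\le\delta\tr Y'^2$. If $Y'=0$, no deletion is needed. Otherwise, deleting an index $v$ with $Y'_{vv}>0$ lowers the trace by $(Y'^2)_{vv}/Y'_{vv}$. For the best $v$ this is at least $\tr Y'^2/\tr Y'\ge\delta\tr Y'^2$, which restores the invariant.

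After $4\tau$ steps $t=0$, so $H[U]\succ-\varepsilon I$ with $|V\setminus U|\le4\tau$. There are finitely many sets $U$, so one of them serves for arbitrarily small $\varepsilon$.
\end{proof}

\begin{remark}\label{sharp}
The order $p\log n$ is sharp for $1\le p\le\sqrt n$. Let $L$ be the Laplacian of the $\sqrt n\times\sqrt n$ grid and $H=L-\lambda_{p+1}(L)I$, where $\lambda_{p+1}(L)=\Omega(p/n)$. Suppose $|Z|\le n^{3/4}$. The function $\min\{1,10\log(1+\operatorname{dist}(\cdot,Z))/\log n\}$ vanishes on $Z$, equals $1$ on $n-o(n)$ vertices, and has energy $O(|Z|/\log n)$. So $H[V\setminus Z]\succeq0$ forces $|Z|=\Omega(p\log n)$. Planarity cannot simply be dropped: for a bounded-degree expander and $p=1$, the indicator of $V\setminus Z$ shows that $|Z|=\Omega(n)$.
\end{remark}

\begin{remark}
In the setting of \cite{BM}, $Q$ has $p$ columns and $J\succeq\gamma I$ for some $\gamma>0$. For planar $H$, Theorem \ref{ground} applies to $H-\gamma I$, and (\ref{prec}) shows that $S^{-1}$ differs from $J^+$ by a matrix of rank $O(p\log n)$. Conjugate gradients preconditioned by the projection of $S^{-1}$ then terminate in $O(p\log n)$ steps, however small the gap is.
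\end{remark}

\subsection{The ranks of the Schur complements}

A matrix is \emph{totally nonnegative} (TN) if all its minors are nonnegative. We use two classical facts \cite{Pinkus}. Every TN matrix is a limit of matrices with all minors positive. Also, a square TN matrix satisfies Fischer's inequality $\det M\le\det M[I]\det M[I^c]$. When $\|M\|\le1$ all minors are at most $1$, so
\begin{equation}\label{fischer}
\det M[I]\ge\det M .
\end{equation}

\begin{lemma}\label{tn}
There are absolute constants $c_0,k_0>0$ with the following property. If $M=\left(\begin{smallmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{smallmatrix}\right)$ is TN, with square blocks of order $k\ge k_0$ and $\|M\|\le1$, then
\[
\det M_{12}\,\det M_{21}\le\exp(-c_0k^2).
\]
\end{lemma}

\begin{proof}
We may assume that all minors are positive. For any matrix with positive minors, let $\Delta_{ij}^r$ be the minor on rows $i+1,\dots,i+r$ and columns $j+1,\dots,j+r$. The Desnanot--Jacobi identity is
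\begin{equation}\label{dodgson}
\Delta_{ij}^r\,\Delta_{i+1,j+1}^r=\Delta_{i,j+1}^r\,\Delta_{i+1,j}^r+\Delta_{ij}^{r+1}\,\Delta_{i+1,j+1}^{r-1}.
\end{equation}
For a matrix of order $2r$, drop the last term and multiply over $0\le i,j<r$. This gives $\Delta_{00}^r\Delta_{rr}^r\ge\Delta_{0r}^r\Delta_{r0}^r$.

Let $\eta=\det M_{12}\det M_{21}$, and let $I,I'\subseteq\{1,\dots,k\}$ have $r$ elements each. Apply the last inequality to the submatrix of $M$ on rows $I\cup(k+I')$ and columns $I'\cup(k+I)$. With (\ref{fischer}) we get
\[
\det M_{11}[I,I']\ge\det M_{12}[I]\,\det M_{21}[I']\ge\eta .
\]
So \emph{every} minor of $M_{11}$ lies in $[\eta,1]$.

Put $f(i,j,r)=\log\Delta_{ij}^r$ for the matrix $M_{11}$. The arithmetic-geometric mean inequality in (\ref{dodgson}) gives
\begin{multline*}
f(i,j,r)+f(i+1,j+1,r)\\
-\tfrac12\big[f(i,j+1,r)+f(i+1,j,r)+f(i,j,r+1)+f(i+1,j+1,r-1)\big]\ge\log2 .
\end{multline*}
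Fix a smooth nonzero $w\ge0$ supported in $(0,1/3)^3$. Multiply by $w(i/k,j/k,r/k)$ and sum over $i,j,r$. For large $k$ the right side is $\Omega(k^3)$. The difference operator on the left annihilates affine functions. After summation by parts, each of the $O(k^3)$ values of $f$ therefore has a coefficient $O(k^{-2})$, and the left side is $O(k|\log\eta|)$. Hence $|\log\eta|=\Omega(k^2)$.
\end{proof}

Total nonnegativity enters through a formula from \cite{CIM}. Let $S$ be a Stieltjes matrix, and let $\Sigma$ be its Schur complement on a set $\partial\subseteq V$, obtained by eliminating $U=V\setminus\partial$. For disjoint ordered sets $R,R'\subseteq\partial$ of equal size, expanding $\det S[R\cup U,R'\cup U]$ gives
\begin{equation}\label{paths}
\det(-\Sigma[R,R'])\,\det S[U]=\sum_{\mathcal F}\operatorname{sgn}(\mathcal F)\prod_{e\in\mathcal F}|S_e|\;\det S[U\setminus\mathcal F].
\end{equation}
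Here $\mathcal F$ runs over the families of vertex-disjoint paths that join $R$ to $R'$ through $U$, and $\operatorname{sgn}(\mathcal F)$ is the sign of the induced permutation. So a block of $-\Sigma$ is TN whenever disjoint paths must preserve the order.

A \emph{facial list} is a list of vertices on one face of a plane graph, in cyclic order. Precisely, its vertices are joined, in that order, by disjoint arcs inside the face to a small disc. Different lists have disjoint discs and arcs.

\begin{theorem}\label{rank}
Let $S$ be a planar Stieltjes matrix with $\gamma I\preceq S\preceq I$, and let $\partial$ be the disjoint union of $h$ facial lists. Cut the lists into $s$ intervals in total. For $0<\delta<1$ there is $r=O(\log(n/(\gamma\delta)))$, independent of the intervals, such that all but $O(hs)$ of the $s^2$ blocks $\Sigma[R,R']$ between intervals have singular value $\sigma_r\le\delta$.
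\end{theorem}

\begin{proof}
Let $r=2k$, where $k$ is a sufficiently large multiple of $\lceil\log(n/(\gamma\delta))\rceil$. Call a block \emph{large} if $\sigma_r>\delta$. By the Cauchy--Binet formula, a matrix with at most $n'$ rows and columns has a minor of order $j$ and modulus at least $(\sigma_j/n')^j$.

\emph{Blocks within one list.} Let $R_1,R_2,R_3,R_4$ be distinct intervals in cyclic order. By (\ref{paths}), the block $-\Sigma[R_1\cup R_2,R_3\cup R_4]$ is TN once its columns are reversed. Its off-diagonal blocks are then those of $(R_1,R_3)$ and $(R_2,R_4)$. If both were large, Lemma \ref{tn} would give $(\delta/n)^{2k}\le\exp(-c_0k^2)$, which is false. So the large blocks between distinct intervals form noncrossing chords of a polygon. Together with the diagonal blocks, they number $O(s)$ over all lists.

\emph{Blocks between two lists $L,L'$.} Remove their two discs from the sphere and lift the graph to the universal cover of the resulting annulus. This is a strip. The lifts of $L$ are ordered along one side and those of $L'$ along the other.

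Write $S=I-N$, where $N$ is entrywise nonnegative and $\|N\|\le1-\gamma$. For $a\ne b$, the entry $-\Sigma_{ab}$ is the total $N$-weight of the walks from $a$ to $b$ with all intermediate vertices in $U$. Let $M$ be the corresponding infinite matrix of walk sums on the cover, from lifts of $L$ to lifts of $L'$. It is invariant under shifting rows and columns by one period.

Every finite principal submatrix $\widetilde N$ of the lift of $N$ has norm at most $1-\gamma$. Indeed $|x\tp\widetilde Nx|\le\bar x\tp N\bar x$, where $\bar x_v$ is the Euclidean norm of $x$ on the lifts of $v$. So $I-\widetilde N$ is a Stieltjes matrix of norm at most $2$. Disjoint paths across the strip preserve the order. By (\ref{paths}) and exhaustion, every finite submatrix of $M/2$ is TN with norm at most $1$.

Fix one period of rows. The block $-\Sigma[R,R']$ is obtained from these rows of $M$ by adding the columns that lift the same vertex. Walks longer than $l$ contribute at most $n(1-\gamma)^l/\gamma$ in norm. This is at most $\delta/2$ for some $l\le(n/(\gamma\delta))^{O(1)}$. A closed walk of length at most $2l$ winds at most $2l$ times around the annulus, because each simple cycle winds at most once. So walks of length at most $l$ from the fixed rows reach at most $n^2(2l+1)$ columns.

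It follows that a large block $(R,R')$ yields a minor of $M/2$ of order $2k$, with rows in $R$ and columns among the lifts of $R'$, whose value is at least $\zeta^{2k}$. Here $\zeta=(\gamma\delta/n)^{O(1)}$ does not depend on $k$. By (\ref{fischer}), its leading and trailing principal minors of order $k$ are also at least $\zeta^{2k}$. Call the position of its $k$-th column the \emph{anchor} of the block.

Consider two such minors with anchors $x$ and $x'$, where all rows of the first precede all rows of the second. If $x\ge x'$, the trailing half of the first and the leading half of the second are the two off-diagonal blocks of a submatrix of $M/2$. Lemma \ref{tn} would give $\zeta^{4k}\le\exp(-c_0k^2)$, which is false. Hence $x<x'$.

Thus anchors increase with the row interval. Comparing any minor with the shift of any other by one period shows also that all anchors lie within $|L'|$ consecutive positions. List the large blocks by increasing anchor. Each step moves to a later row interval or to a later lifted column interval. So the number of large blocks is at most the number of intervals in $L$ and $L'$ together. Summing over pairs of lists gives $O(hs)$.
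\end{proof}

\section{Implementation}

From now on $0<\gamma,\varepsilon<1$, and $\Ot$ hides a fixed power of $\log(n/(\gamma\varepsilon))$. Each randomized subroutine is run with failure probability a sufficiently high power of $\gamma\varepsilon/n$. The statements below then hold with probability at least $1-1/n$. We use four known tools.
\begin{enumerate}
\item[(T1)] A Stieltjes system with $z$ nonzeros and condition number $\kappa$ can be solved to relative accuracy $\delta$ in $z\log^{O(1)}(z\kappa/\delta)$ operations \cite{ST}, \cite[Section 10]{AJSS}.
\item[(T2)] Let $X=X_0+\sum_vx_vx_v\tp\succ0$ with $X_0\succeq0$. Keep each rank-one term independently with a probability $\pi_v\ge\min(1,\chi\,x_v\tp X^{-1}x_v)$ and divide it by $\pi_v$. For a suitable logarithmic factor $\chi$, the result lies between $\frac{15}{16}X$ and $\frac{17}{16}X$. A diagonally dominant Stieltjes matrix of order $b$ has such an approximation, of the same type and with $\Ot(b)$ nonzeros, computable in $\Ot(b^2)$ operations \cite{SS,Tropp}.
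\item[(T3)] A matrix with at most $b$ rows and columns has a factored approximation of rank less than $r$ with error at most $b^{O(1)}\sigma_r$, computable in $\Ot(b^2r)$ operations \cite{GE}.
\item[(T4)] For a triangulated plane graph one can build in $\Ot(n)$ operations a binary tree of subgraphs, called \emph{pieces}, of depth $O(\log n)$. The root is the whole graph, each piece is the union of its children, and leaves have bounded size. Let $\partial P$ be the set of vertices that $P$ shares with pieces that are neither its ancestors nor its descendants. Then $\partial P$ consists of $O(1)$ facial lists of $P$, and $\sum_P(1+|\partial P|^2)=O(n\log n)$ \cite{FR,BSW,KMS}.
\end{enumerate}
If $X$ is a Stieltjes matrix and $\psi$ approximates $X^{-1}\mathbf 1$ closely, then $\diag(\psi)X\diag(\psi)$ is strictly diagonally dominant. In particular, one solve gives a sparse factorization $X=B\tp B$.

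\subsection{Choosing the grounded vertices}

The deletions in the proof of Theorem \ref{ground} are sequential, which is too slow here. Algorithm \ref{alg} instead doubles many fractional weights at once, as in solvers for covering problems \cite{Young}. Fix an odd $q=O(\log n)$ with $100\,n\,1.1^q\le1.2^q\le1.25^q/8$.

\begin{algo}\label{alg}
\textsc{Input:} a Stieltjes matrix $T\succeq\frac12I$ of order at most $n$, and an integer $1\le k\le n$.
\begin{enumerate}
\item Compute $a_v$ with $1\le a_v(T^{-1})_{vv}\le2$. Set $z_v:=1/n$ and $b:=n2^q$. Throughout,
\[
D=\diag(a_vz_v),\qquad Y=(T+D)^{-1},\qquad s_v=a_v(Y^{q+1})_{vv},
\]
and $\hat s_v\in[s_v,2s_v]$ is an estimate that is recomputed whenever $z$ changes.
\item \textsc{While} $b\ge2\cdot1.2^q$, perform a \emph{stage}:
\begin{enumerate}
\item Set $\tau:=b/(6400k)$ and declare all indices active.
\item Deactivate the indices with $\hat s_v\le\tau$, and double $z_v$ for those still active. Repeat this until none is active.
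\item Set $b:=b/2$.
\end{enumerate}
\item Report failure if some stage raised $\sum_vz_v$ by more than $25600k$, or if $\sum_v\hat s_v/a_v>8\cdot1.2^q$.
\item Otherwise delete each $v$ independently with probability $\min(1,2\chi z_v)$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{find}
Let $H$ be a Z-matrix with $O(n)$ nonzeros and $\|H\|\le1$, and let $1\le k\le n$. In $\Ot(n)$ operations one can either find a set $Z$ with $|Z|=\Ot(k)$ and $H[V\setminus Z]\succeq\frac\gamma2I$, or conclude that no set $Z^*$ of at most $k$ indices has $H[V\setminus Z^*]\succeq\gamma I$.
\end{lemma}

\begin{proof}
We maintain a set $U$ with $(H-\gamma I)[U]\succeq-\sigma I$, starting from $U=V$ and $\sigma=2$. Apply Algorithm \ref{alg} to $T=I+(H-\gamma I)[U]/(2\sigma)$. We show that, unless it fails, it deletes $\Ot(k)$ indices and leaves a submatrix $\succeq\frac34I$. We may then halve $\sigma$, and we stop when $\sigma\le\gamma/2$.

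\emph{Cost.} Since $\|Y\|\le2$ and $Y_{vv}\le1/(a_vz_v)$, we have $s_v\le2^q/z_v$. An index is doubled only if $s_v>\tau/2$. So each of the $O(\log n)$ stages has $O(\log n)$ rounds, and all matrices $T+D$ have condition number $(n/\gamma)^{O(1)}$. We need the squared column norms of $Y^{(q+1)/2}$ and of $BT^{-1}$, where $T=B\tp B$. As in \cite{SS}, random projection estimates them with $\Ot(1)$ solves, for which accuracy $(\gamma/n)^{O(\log n)}$ suffices. By (T1) the cost is $\Ot(n)$.

\emph{Output.} If step 3 is passed, then $\sum_vz_v=O(k\log n)$ and $\tr Y^{q+1}\le1.25^q$. Hence $T+D\succeq\frac45I$. Moreover $a_vz_vY_{vv}\le2z_v$. By (T2), there is a diagonal $\widetilde D$, supported on the $\Ot(k)$ deleted indices, with $T+\widetilde D\succeq\frac34I$. This gives the claim.

\emph{No failure when $Z^*$ exists.} Replace $Z^*$ by $Z^*\cap U$, so that $T[U\setminus Z^*]\succeq I$. Write $\|x\|_T^2=x\tp Tx$. Taking absolute values entrywise does not increase this norm. By the parallelogram law, therefore, $\|\max(x,y)\|_T^2\le\|x\|_T^2+\|y\|_T^2$. Given $x$, let $y$ be the entrywise maximum of $0$ and the vectors $|x_v|T^{-1}e_v/(T^{-1})_{vv}$, $v\in Z^*$. Then $\|y\|_T^2\le\sum_{v\in Z^*}a_vx_v^2$. The vector $x'=\max(|x|-y,0)$ vanishes on $Z^*$, so $\|x'\|\le\|x'\|_T\le\|x\|_T+\|y\|_T$. Thus $\|x\|\le\|x\|_T+(1+\sqrt2)\|y\|_T$, and
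\[
\|x\|^2\le1.05\,\|x\|_T^2+123\sum_{v\in Z^*}a_vx_v^2 .
\]
Let $\Phi=\tr Y^q$. Summing over the columns of $Y^{(q+1)/2}$ gives $\tr Y^{q+1}\le1.05\,\Phi+123k\max_vs_v$. If $\Phi\ge1.2^q$, then also $\tr Y^{q+1}\ge1.1(\Phi-n\,1.1^q)\ge1.089\,\Phi$. Hence in all cases
\begin{equation}\label{score}
\Phi\le\max\big(1.2^q,\ 3200k\max_vs_v\big).
\end{equation}

Suppose a round adds $\Delta$ to $D$ and changes $Y$ to $Y'$. Then $Y-Y'=Y\Delta Y'$ is entrywise nonnegative, so no $s_v$ ever increases. A stage therefore ends with all $s_v\le\tau$, and (\ref{score}) preserves the invariant $\Phi\le b$. At the end $\tr Y^{q+1}\le2\Phi\le4\cdot1.2^q$, so the second test in step 3 is passed.

Finally, $\Delta\preceq D\preceq Y^{-1}$ implies $Y-Y'\succeq\frac12Y\Delta Y$. Using $0\le Y'\le Y$ entrywise,
\[
\tr Y^q-\tr Y'^q\ge\tr\big(Y^{q-1}(Y-Y')\big)\ge\tfrac12\tr(Y^{q+1}\Delta)\ge\frac\tau4\sum_v(z'_v-z_v).
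\]
So a stage raises $\sum_vz_v$ by at most $4b/\tau=25600k$, and the first test is passed too.
\end{proof}

\subsection{Computing the capacitance matrix}

We now run nested dissection with compressed Schur complements. The organization is that of the dense distance graphs of Fakcharoenphol and Rao \cite{FR}, with Theorem \ref{rank} in place of their Monge property.

\begin{theorem}\label{green}
Let $S$ be a planar Stieltjes matrix with $\gamma I\preceq S\preceq I$, and let $|Z|=k$. Then $(S^{-1})[Z]$ can be computed with error at most $\varepsilon$ in $\Ot(n+k^{3/2}\sqrt n)$ operations, and hence in $\Ot(n+k^3)$.
\end{theorem}

\begin{proof}
After a diagonal scaling, we may assume that $\|S\|\le1$ and that all row sums are at least $(\gamma/n)^{O(1)}$. Triangulate the graph with edges of weight zero and apply (T4). Write $S$ as a sum of edge terms $|S_{uv}|(e_u-e_v)(e_u-e_v)\tp$ and a positive diagonal matrix. Assign each edge term to one leaf containing the edge. Divide each entry of the diagonal matrix equally among the leaves containing its vertex.

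Let $S_P$ be the sum of the terms assigned to the leaves below $P$, and let $\Sigma_P$ be its Schur complement on $\partial P$. Both are Z-matrices of norm at most $1$ with row sums at least $(\gamma/n)^{O(1)}$. If $P$ has children $P_1,P_2$, then $\Sigma_P$ is the Schur complement of $\Sigma_{P_1}+\Sigma_{P_2}$ on $\partial P$.

Proceed from the leaves upward. At height $j$ use the tolerance $\delta_j=\Lambda^j\delta_0$, where $\Lambda$ is a sufficiently high fixed power of $n/\gamma$. Choose $\delta_0$ so that the tolerance at the root is $\varepsilon/\Lambda$. As the depth is $O(\log n)$, we have $\log(1/\delta_0)=\Ot(1)$. For a piece at height $j$, with $b=|\partial P|$, we construct three objects.

\emph{(i) An explicit matrix $\widehat\Sigma_P$ within $\delta_j$ of $\Sigma_P$.} At a leaf it is computed directly. The other pieces are treated below.

\emph{(ii) A compressed matrix within $n^{O(1)}\delta_j$ of $\Sigma_P$ that multiplies a vector in $\Ot(b)$ operations.} At level $l$, cut each facial list into consecutive intervals of $2^l$ vertices, the last possibly shorter. Start at the least level with $2^l\ge b$. Apply (T3) to each block of $\widehat\Sigma_P$, with the rank $r=\Ot(1)$ that Theorem \ref{rank} gives for $\delta_j$. Accept the approximation if its Frobenius error is at most $n^{C}\delta_j$. Otherwise pass to the at most four subblocks at the next level.

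For a suitable constant $C$, only blocks with $\sigma_r(\Sigma_P[R,R'])>\delta_j$ are rejected. By Theorem \ref{rank}, only $O(b/2^l)$ blocks are examined at level $l$. So the stored factors have $O(rb)$ entries per level, and the construction costs $\Ot(b^2)$.

\emph{(iii) A diagonally dominant Stieltjes matrix $\Theta_P$ with $\Ot(b)$ nonzeros and $\frac12\Theta_P\preceq\Sigma_P\preceq2\Theta_P$.} Symmetrize $\widehat\Sigma_P$ and replace its positive off-diagonal entries by zero. The error is much smaller than the row sums of $\Sigma_P$, so (T2) applies.

Let $X$ be a principal submatrix of a sum of matrices $\Sigma_P$ whose orders total $b'$, and let $\Theta$ be formed in the same way from the $\Theta_P$. The iteration $x\leftarrow x+\frac12\Theta^{-1}(y-Xx)$ contracts by $3/4$ in the $\Theta$-norm. Run it with the products (ii) and the solver (T1). It then solves $Xx=y$ in $\Ot(b')$ operations, with relative error at most $(n/\gamma)^{O(1)}$ times the error in (ii).

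Each column of $\Sigma_P$ requires one such solve and two products with $\Sigma_{P_1}+\Sigma_{P_2}$. This gives (i), with error at most $\Lambda\delta_{j-1}$, in $\Ot(|\partial P_1|^2+|\partial P_2|^2)$ operations. By (T4), the total over all pieces is $\Ot(n)$.

For each $v\in Z$, mark one leaf containing $v$ and all its ancestors. Let $X$ be the sum of the $S_P$ over marked leaves and of the $\Sigma_P$ over unmarked children of marked pieces. Then $X$ is the Schur complement of $S$ on a set containing $Z$, so $(X^{-1})[Z]=(S^{-1})[Z]$. It has $O(k\log n)$ summands. By (T4) and Cauchy--Schwarz, their orders total $O(\sqrt{kn}\log n)$. So $k$ solves with $X$ cost $\Ot(k^{3/2}\sqrt n)$. Finally, $2k^{3/2}\sqrt n\le n+k^3$.
\end{proof}

\subsection{Solution of the correction equation}

We return to the notation of Section 2.

\begin{theorem}\label{main}
Let $H$ be a planar Z-matrix with $\|H\|\le1$, let $Q$ have $m$ orthonormal columns, and suppose $\|J^{-1}\|\le1/\gamma$. Given $\gamma$, $\varepsilon$ and $p\ge\max(m,1)$, a randomized algorithm does one of the following in
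\[
\Ot\big(n(m+1)^2+p^3\big)
\]
operations, with probability at least $1-1/n$.
\begin{enumerate}
\item It correctly reports that $\nu+m>p$.
\item It determines $\nu$ and sets up a preconditioner that computes $J^+y$, for a given $y$, with error at most $\varepsilon\|y\|$ in $\Ot(n(m+1)+p^2)$ operations.
\end{enumerate}
In particular, the second outcome occurs when $\nu+m\le p$.
\end{theorem}

\begin{proof}
Run Lemma \ref{find} with $k=\min(n,\lceil C_2p\log n\rceil)$. The form $H-\gamma I$ is nonnegative on a subspace of codimension $\nu+m$. If $\nu+m\le p$, Theorem \ref{ground} supplies the set $Z^*$. So a failure proves $\nu+m>p$.

Otherwise we have $|Z|=\Ot(p)$, and Lemma \ref{update} applies. The planar Stieltjes matrix $S$ has condition number $O(\gamma^{-2})$. Theorem \ref{green} gives the block $E\tp S^{-1}E$ in $\Ot(n+p^3)$ operations. The other blocks of $K$ need $m$ solves with $S$ and $O(nm^2)$ further operations.

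Compute $K$ with error a sufficiently high power of $\gamma\varepsilon/n$. By the bound on $\|K^{-1}\|$, its inertia is then correct and its inverse is accurate. Both are obtained in $O((|Z|+m)^3)$ operations. Applying (\ref{prec}) takes two solves with $S$ and products with $W\tp$, $K^{-1}$ and $W$.
\end{proof}

For $m=0$ the theorem solves indefinite shifted systems, such as five-point Helmholtz equations with real coefficients and Dirichlet or Neumann conditions.

For (\ref{corr}), take $Q=u$, with $u$ sufficiently close to an eigenvector of a simple eigenvalue $\lambda_p$. Then $\nu=p-1$, and with $\|A\|\le1$ one may take for $\gamma$ half the distance from $\lambda_p$ to the rest of the spectrum. A Newton step thus costs $\Ot(n+p^3)$, and no earlier eigenvector is needed. If the earlier eigenvectors are deflated as in \cite{BM}, then $m=p$, $\nu=0$, and the bound is $\Ot(np^2)$.

\subsection{Computing the $p$-th eigenpair}

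Since the preconditioner also counts eigenvalues, no initial guess is required.

\begin{theorem}\label{eig}
Let $A$ be a planar Z-matrix and $1\le p\le n$. A randomized algorithm computes, with probability at least $1-1/n$, a number $\theta$ and a unit vector $u$ with
\[
|\theta-\lambda_p|\le\varepsilon\|A\|,\qquad \|Au-\theta u\|\le\varepsilon\|A\|
\]
in $(n+p^3)\log^{O(1)}(n/\varepsilon)$ operations.
\end{theorem}

\begin{proof}
Scale $A\ne0$ to have Frobenius norm $1/4$, so that $1/(4\sqrt n)\le\|A\|\le1/4$. Let $\eta=\varepsilon/(100n^3)$ and $\gamma=\eta/(100n^2)$. We maintain an interval $[a,b]$ containing $\lambda_p$, starting from $[-\frac12,\frac12]$. While $b-a>\eta$, choose $\theta$ uniformly in its middle third. The probability that some chosen $\theta$ is within $\gamma$ of the spectrum is at most $18n\gamma/\eta<1/(5n)$.

Apply Theorem \ref{main} to $A-\theta I$ with $m=0$. Either outcome tells us whether fewer than $p$ eigenvalues lie below $\theta$. If so, set $a=\theta$, and otherwise set $b=\theta$.

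After $O(\log(1/\eta))$ steps we have $0<\lambda_p-a\le\eta$, and Theorem \ref{main} provides a solver for $A-aI$. Let $y$ be a uniformly random unit vector. With probability at least $1-1/(5n)$, its component along a fixed unit eigenvector of $\lambda_p$ has modulus at least $1/(10n^2)$. Then $x=(A-aI)^{-1}y$ satisfies $\|(A-aI)x\|\le10n^2\eta\|x\|$. An accurate computed solution satisfies twice this bound. Normalize it and return it with $\theta=a$.
\end{proof}

\section{Comparison with existing methods}

Nested dissection factors planar matrices in $O(n^{3/2})$ operations, or about $n^{1.19}$ with fast matrix multiplication \cite{LRT}. It needs no sign condition. Our bound uses only classical arithmetic, is nearly linear up to $p=n^{1/3}$, and reaches $n^{3/2}$ only at $p=\sqrt n$.

Fast Laplacian solvers give approximate Fiedler vectors by inverse iteration \cite{ST}, at a cost polynomial in the reciprocal of the accuracy or of the relative gap. A logarithmic dependence is known for the Perron pair, that is for $p=1$, on all graphs \cite{AJSS}. That method needs the shifted matrix to remain an M-matrix, which fails once $\theta>\lambda_1$. Theorem \ref{ground} restores this property for planar graphs. The known upper bounds on planar eigenvalues \cite{BLR,KLPT,KS} involve degrees or vertex weights. Lemma \ref{weyl} needs only capacities, and these are what the optimality conditions in Theorem \ref{ground} control.

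Low numerical ranks in inverses and Schur complements are known for uniformly elliptic operators \cite{BH}, for high-contrast coefficients in adapted norms \cite{Beb}, and for model discretizations \cite{CDGS}. Theorem \ref{rank} assumes no mesh geometry, and the entries affect the rank only through the logarithm of the condition number. The positions of the exceptional blocks depend on the entries. Sparsified Schur complements have been combined with planar nested dissection in \cite{Dong}, at a cost polynomial in the reciprocal of the accuracy. That does not suffice here, because $K$ can be nearly singular.

The quadratic exponent in Lemma \ref{tn} was suggested by the growth of the octahedron recurrence, of which (\ref{dodgson}) is an instance \cite{Speyer}.

\section{Concluding remarks}

For planar Stieltjes matrices, the inverse of the projected Jacobian is an update of rank $O(p\log n)$ of the inverse of a Stieltjes matrix with the same sparsity pattern. Without deflation, such a representation, of rank $\Ot(p)$, can be computed in $\Ot(n+p^3)$ operations. On this class, clustering of eigenvalues costs only logarithmic factors.

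These are complexity results. We have not optimized the constants or the powers of the logarithm, analyzed rounding errors, or run experiments. The proofs use both planarity and the sign pattern, so they do not cover the elasticity matrices or the collaboration network tested in \cite{BM}. We leave open whether $p^3$ can be replaced by $p^{3/2}$, which would match nested dissection at $p=n$.

\end{document}
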